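# On the Optimality of Counter Samples for Distinct-Value Estimation Under Multiset Difference

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The AKMV synopsis of Beyer, Haas, Reinwald, Sismanis, and Gemulla supports multiset difference by attaching an exact counter to each of $k$ sampled values. When multiplicities range up to $M$, the counters occupy about $k\log M$ bits. We show that, as $M\to\infty$, there is no better use of these bits in the worst case, even in the leading constant.

Suppose that two multisets together have $D$ distinct values (DVs), a fraction $\rho$ of which survive in their difference. We give input distributions on which every unbiased estimator based on any $k\log M$ bits has mean-squared error at least $\rho(1-\rho)D^2\big((1-o(1))/k-1/D\big)$, which is the error of a sample of $k$ counters. When $k$ and $D/k$ are also large and $\rho$ is fixed, no estimator, biased or not, has asymptotically shorter confidence intervals than the sample. Both bounds hold even if the subtracted multiset is known exactly.

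Under ideal hashing, a synopsis that is closed under multiset operations attains these intervals. Hence error $\varepsilon D$ at a fixed confidence $1-\delta$ costs $(1+o(1))(z^2/4\varepsilon^2)\log M$ bits, up to an additive $O(\log\log D)$, as $1/\varepsilon$, $M$, and $\varepsilon^2D$ grow. Here $z$ is the two-sided normal quantile. The lower bounds rest on the sharp constant in Zygmund's inequality for the Hilbert transform.

**Categories and Subject Descriptors:** H.2 [Database Management]: Miscellaneous

**General Terms:** Algorithms, theory

**Keywords:** distinct-value estimation, multiset difference, lower bounds

## 1. INTRODUCTION

A synopsis warehouse keeps a small summary of each data partition and uses the summaries to answer questions about combinations of partitions. Beyer et al. [1] gave a synopsis for estimating the number of distinct values (DVs) in any partition formed by multiset unions, intersections, and differences. Difference is the operation that makes this synopsis expensive. A value belongs to $A\setminus_{\mathrm m}B$ when it occurs more often in $A$ than in $B$, and the two multiplicities can be large and nearly equal. The AKMV synopsis of [1] therefore stores an exact counter with each of its $k$ hash values, at a cost of about $k\log M$ bits for multiplicities up to $M$.

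The efficiency argument in [1] compares different estimators that use the same synopsis. It leaves open whether a different synopsis of the same size could do better. One might store more counters at lower precision, code many counters jointly, or store linear combinations of them. Joint coding does beat sampling in the related problem of estimating the correlation of two bit strings, by a factor of $2\ln 2$ [6]. The known lower-bound methods for multiset difference lose constant factors, and so cannot exclude such a gain.

Our goal is to determine exactly how much can be gained when $M$ is large. Let $D$ be the number of DVs in the union of $A$ and $B$, and let $\rho D$ be the number in the difference. For $D\gg k\gg1$, the AKMV estimator has variance about $\rho D^2/k$. Two improvements are possible under ideal hashing: the limiting variance can be reduced to $\rho(1-\rho)D^2/k$, and the hash values can be compressed to $o(k\log M)+O(\log\log D)$ bits. Our main result is that, on worst-case inputs, nothing further is possible:

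- For unbiased estimators, as $M\to\infty$, no synopsis of $k\log M$ bits improves on the hypergeometric variance of $k$ sampled counters by more than $o(1)\cdot\rho(1-\rho)D^2/k$. This holds uniformly over $1\le k\le D$ and $\rho$ (Theorem 2).
- For arbitrary estimators and fixed $\rho$, as $M$, $k$, and $D/k$ grow at any relative rates, no such synopsis has an error distribution more concentrated than the normal limit for the sample (Theorem 3).

The bounds place no restriction on the form of the synopsis. Along the way we find the leading constant in the expected one-way communication cost of comparing two integers (Theorem 1). All of these results are asymptotic, and our error terms decay slowly in $M$.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 analyzes comparisons between counters, and Section 5 derives the lower bounds. We give the matching closed synopsis in Section 6 and conclude in Section 7.

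## 2. RELATED WORK

We discuss earlier synopses, lower bounds that are tight in order of magnitude, and results on exact constants.

### 2.1 Synopses for Compound Partitions

Theta sketches [3] generalize the sampling rule of [1]. HyperMinHash [19] shortens the stored hash values by rounding them to floating-point numbers. Chen, Indyk, and Woodruff [2] estimate the number of values having each small multiplicity by allowing hash collisions and then inverting their effect. These methods reduce the cost of identifying the sampled values, but not the cost of large counters. Our construction in Section 6 combines the rounding of [19] with the multilevel bias correction of Giles [4].

### 2.2 Lower Bounds up to Constant Factors

The $\varepsilon^{-2}$ dependence of DV estimation comes from the gap-Hamming problem [7]. Pagh, Stöckel, and Woodruff [11] give lower bounds for intersections of sets. Comparing two integers by a single message needs $\Omega(\log M)$ bits [10], and the standard combination of augmented indexing with gap-Hamming, as in [8], yields bounds of order $\varepsilon^{-2}\log M$. Recent gap-majority lemmas [14, 17] give such product bounds for general functions. We therefore regard the order of magnitude for multiset difference as known. Each of these arguments gives up a constant factor.

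The factor $\log M$ is due to the order comparison. Counting the values whose multiplicities are merely unequal requires only a $\log\log M$ dependence [9].

### 2.3 Exact Constants

Pettie and Wang [12] find the best tradeoff between entropy and Fisher information for single-partition DV estimation, within a class of sketches that they call linearizable. Hadar et al. [6] find the exact communication cost of estimating a correlation, where sampling is not optimal.

Srinivasan and Yehudayoff [15] determine the discrepancy of the greater-than matrix by weighting a pair of integers inversely to their distance. We use the same weighting. Their analysis uses the $L^2$ norm of the Hilbert transform, whereas we need its $L\log L$ inequality. That inequality is due to Zygmund, and its best constant to Pichorides [13]. The proof of Lemma 1 adapts the classical complex-variable argument.

## 3. THE SYNOPSIS MODEL

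A *partition* is a multiset over a finite domain, with multiplicities at most $M$. The operations $\cup_{\mathrm m}$, $\cap_{\mathrm m}$, and $\setminus_{\mathrm m}$ map multiplicities $a$ and $b$ to $a+b$, $\min(a,b)$, and $\max(a-b,0)$. Given $A$ and $B$, let $D_\cup$ and $D_-$ be the numbers of DVs in $A\cup_{\mathrm m}B$ and $A\setminus_{\mathrm m}B$.

A *scheme* has a random seed $R$ that is independent of the data, a synopsis $S=S(A,R)$, and an estimator $\hat D=\hat D(S,B,R)$ of $D_-$. For each seed, the possible synopses form a prefix-free set of binary strings. The scheme has *size $s$* if $E|S|\le s$ for every $A$, and it is *unbiased* if $E[\hat D]=D_-$ for every $A$ and $B$.

The seed is free and the estimator sees all of $B$. Lower bounds in this model therefore apply to warehouse synopses, and also to the memory of a one-pass algorithm that reads $A$ before $B$. Our lower bounds use only partitions over a fixed set of $D$ values, and their hypotheses are needed only for such partitions.

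We write $\log$ for the binary logarithm and measure entropy $H$ in nats. A scheme of size $k\log M$ thus satisfies, for any random $A$ independent of $R$,
$$H(S\mid R)\le k\ln M. \tag{1}$$
The standard normal distribution function is denoted by $\Phi$.

Our benchmark is the *counter sample*. It selects $k$ of the $D$ values without replacement and stores their multiplicities, using at most $k(\log M+1)$ bits. If $K$ of the selected values lie in the difference, the estimate is $DK/k$. The count $K$ is hypergeometric, as is the corresponding AKMV count in [1]. The estimate is therefore unbiased, with variance
$$\frac{D_-(D-D_-)(D-k)}{k(D-1)}, \tag{2}$$
which is read as $0$ when $D=1$.

## 4. COMPARING COUNTERS

We first show that knowing a fraction $d$ of the bits of a counter, in the sense of entropy, is essentially no more useful for comparisons than knowing the whole counter with probability $d$. We then extend this fact to many dependent counters. All implied constants in this section are absolute.

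### 4.1 A Single Comparison

Fix an integer $Q\ge16$, and set $q=\ln Q$, $\mathcal X=\{0,\dots,Q-1\}$, and $\mathcal Y=\{-Q,\dots,2Q-1\}$. For $x\in\mathcal X$, define two distributions on $\mathcal Y$ by
$$p^+(y\mid x)=\frac{\mathbf 1[y\le x]}{m^+(x)\,|x-y+\frac12|},\qquad p^-(y\mid x)=\frac{\mathbf 1[y>x]}{m^-(x)\,|x-y+\frac12|}.$$
Each normalizing constant is a harmonic sum with between $Q$ and $2Q$ terms, so $m^\pm(x)=q+O(1)$. For a distribution $\varphi$ on $\mathcal X$, write
$$p^\pm_\varphi(y)=\sum_x\varphi(x)p^\pm(y\mid x),\qquad d(\varphi)=1-H(\varphi)/q.$$
We denote total variation distance by TV.

**LEMMA 1.** *For every $\varphi$,*
$$\mathrm{TV}(p^+_\varphi,p^-_\varphi)\le d(\varphi)+\frac{\ln q+O(1)}{q}.$$

PROOF. Let $h(y)$ be the sign of $p_\varphi^+(y)-p_\varphi^-(y)$, and set $g(x)=\sum_y h(y)/(x-y+\frac12)$. Since $m^\pm(x)=q+O(1)$, we have $|g(x)|\le 2q+O(1)$ and
$$\mathrm{TV}(p^+_\varphi,p^-_\varphi)=\frac1{2q}\Big(\sum_x\varphi(x)g(x)+O(1)\Big). \tag{3}$$

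We bound an exponential moment of $g$. On the upper half-plane define the analytic function
$$F(\zeta)=\sum_{y\in\mathcal Y}h(y)\int_{y-1}^{y}\frac{du}{\zeta-u}.$$
Then $|F(\zeta)|\le 3Q/\operatorname{Im}\zeta$. Moreover $|\operatorname{Im}F|\le\pi$, because $\int_{\mathbb R}\operatorname{Im}\zeta\,|\zeta-u|^{-2}\,du=\pi$. For $\xi\in[x,x+1]$ and $u\in[y-1,y]$,
$$\Big|\frac1{\xi+\mathrm i-u}-\frac1{x-y+\frac12}\Big|=O\big((1+|x-y|)^{-2}\big).$$
Summing over $y$ gives $\operatorname{Re}F(\xi+\mathrm i)=g(x)+O(1)$.

Put $\lambda=\frac12-\frac1q$. The function $f=\operatorname{Re}e^{\lambda F}$ is harmonic and bounded on $\operatorname{Im}\zeta\ge1$, and
$$f\ge\cos(\lambda\pi)\,e^{\lambda\operatorname{Re}F}\ge(2/q)\,e^{\lambda\operatorname{Re}F}>0.$$
Poisson's formula for this half-plane gives
$$e^{3/2}\ge f\big((Q+1)\mathrm i\big)=\frac1\pi\int_{\mathbb R}\frac{Q\,f(\xi+\mathrm i)}{\xi^2+Q^2}\,d\xi\ge\frac1{2\pi Q}\int_0^Qf(\xi+\mathrm i)\,d\xi.$$
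Hence $Q^{-1}\sum_xe^{\lambda g(x)}=O(q)$. Because $g/q$ is bounded, we also have $Q^{-1}\sum_xe^{g(x)/2}=O(q)$. By Jensen's inequality,
$$\tfrac12\sum_x\varphi(x)g(x)\le-H(\varphi)+\ln\sum_xe^{g(x)/2}\le q\,d(\varphi)+\ln q+O(1).$$
Substituting into (3) completes the proof. □

The coefficient of $d(\varphi)$ is exactly 1, and this settles the case of a single value.

**THEOREM 1.** *Let $0\le\delta\le\frac12$. A one-way protocol with shared randomness that decides whether $a>b$ for $\ell$-bit integers, with error probability at most $\delta$, has expected message length at least $(1-2\delta)\ell-\log\ell-O(1)$ on some input. Expected length $(1-2\delta)\ell+O(1)$ suffices.*

PROOF. We may assume that $\ell\ge6$. Take $Q=2^{\ell-2}$, draw $X$ uniformly from $\mathcal X$, and draw $Y$ from $p^+(\cdot\mid X)$ or $p^-(\cdot\mid X)$ according to a fair coin. Comparing $a=X+Q+1$ with $b=Y+Q$ reveals the coin.

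Let $\varphi$ be the law of $X$ given the seed and the message. The coin can be guessed with probability at most $\frac12+\frac12E[\mathrm{TV}(p_\varphi^+,p_\varphi^-)]$. If the expected length is $s$, then $E[d(\varphi)]\le s/(\ell-2)$, and Lemma 1 gives the lower bound. For the upper bound, send $a$ with probability $1-2\delta$, and otherwise guess at random. □

### 4.2 A Centered Score

For $0<\theta<1$, set
$$p_\theta=\theta p^++(1-\theta)p^-,\qquad\tau=\theta(1-\theta),$$
$$\sigma(x,y)=\frac{\partial}{\partial\theta}\ln p_\theta(y\mid x)=\frac{\mathbf 1[y\le x]-\theta}{\tau}.$$
For each $x$, the score $\sigma$ has mean $0$ and variance $1/\tau$.

An observer who sees only $Y$ has score $E[\sigma\mid Y]$. This quantity need not be centered given $X$, so scores for dependent counters can be correlated. The next lemma provides a substitute that is centered given $X$ and still has small variance.

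**LEMMA 2.** *There is a number $\kappa_Q=(2\ln q+O(1))/q>0$ with the following property. For every $\varphi$ and $\theta$, if $X\sim\varphi$ and $Y\sim p_\theta(\cdot\mid X)$, there is a function $\psi=\psi_{\varphi,\theta}$ on $\mathcal X\times\mathcal Y$ such that*

*(a) $\sum_yp_\theta(y\mid x)\psi(x,y)=0$ for every $x$;*

*(b) $E[\psi(X,Y)\mid Y]=E[\sigma(X,Y)\mid Y]$;*

*(c) $E[\psi(X,Y)^2]\le(d(\varphi)+\kappa_Q)/\tau$.*

*For fixed $Q$ and for $\theta$ in a fixed closed subinterval of $(0,1)$, these functions are uniformly bounded and uniformly Lipschitz in $\varphi$.*

PROOF. Let $\pi$ be the law of $Y$, viewed as a row vector. The matrix
$$\Pi(y,y')=\sum_xP\{X=x\mid Y=y\}\,p_\theta(y'\mid x)$$
is stochastic and strictly positive, and $\pi$ is its stationary law. Hence $\mathrm{Id}-\Pi+\mathbf 1\pi$ is invertible. Put $\bar\sigma(y)=E[\sigma\mid Y=y]$ and $h=(\mathrm{Id}-\Pi+\mathbf 1\pi)^{-1}\bar\sigma$. Multiplying the equation for $h$ by $\pi$ gives $\pi h=\pi\bar\sigma=0$, so $h-\Pi h=\bar\sigma$. Define
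$$\mu(x)=\sum_yp_\theta(y\mid x)h(y),\qquad\psi(x,y)=h(y)-\mu(x).$$
Then (a) and (b) hold. The entries of $\psi$ are rational functions of $(\varphi,\theta)$ whose denominators do not vanish for any distribution $\varphi$ and any $\theta\in(0,1)$. The last assertion of the lemma follows by compactness.

It remains to prove (c). By (a), (b), and $E[\sigma\mid X]=0$,
$$E[\psi^2]=E[\psi\,h(Y)]=E[\sigma\,h(Y)]=E[\sigma\psi].$$
Thus $E[\psi^2]=E[w(X)]$, where $w(x)=\sum_yp_\theta(y\mid x)(2\sigma\psi-\psi^2)(x,y)$.

We claim that $\mu$ has a short range on the set where $w>0$. Let $V(x)=\sum_yp_\theta(y\mid x)\psi(x,y)^2$. If $w(x)>0$, then $V(x)<2\sqrt{V(x)/\tau}$ by the Cauchy–Schwarz inequality, so $V(x)<4/\tau$. Let $\mathcal Y_0=\{-Q,\dots,-1\}$ if $\theta\ge\frac12$, and $\mathcal Y_0=\{Q,\dots,2Q-1\}$ otherwise. For all $x$ and all $y\in\mathcal Y_0$, we have $p_\theta(y\mid x)=\Omega(1/(Qq))$. If $\bar h$ is the average of $h$ over $\mathcal Y_0$, it follows that
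$$V(x)\ge\Omega(1/q)\,(\bar h-\mu(x))^2.$$
Therefore $|\mu(x)-\bar h|=O(\sqrt{q/\tau})$ whenever $w(x)>0$.

Divide this range into $O(q)$ intervals of length at most $(q\tau)^{-1/2}$. Let $\Lambda(x)$ be the interval containing $\mu(x)$ if $w(x)>0$, and let $\Lambda(x)=*$ otherwise. Condition on a value of $\Lambda(X)$ other than $*$. Let $\varphi'$ be the resulting law of $X$, let $E'$ be the conditional expectation, and let $c$ be a point of the interval. Since $h(Y)-c=\psi+(\mu(X)-c)$,
$$E'[w(X)]=E'\big[2\sigma\,(h(Y)-c)-(h(Y)-c)^2\big]+E'\big[(\mu(X)-c)^2\big]\le E'\big[E'[\sigma\mid Y]^2\big]+\frac1{q\tau}.$$
Furthermore,
$$E'\big[E'[\sigma\mid Y]^2\big]=\sum_y\frac{(p^+_{\varphi'}(y)-p^-_{\varphi'}(y))^2}{\theta p^+_{\varphi'}(y)+(1-\theta)p^-_{\varphi'}(y)}\le\Big(\frac1\theta+\frac1{1-\theta}\Big)\mathrm{TV}(p^+_{\varphi'},p^-_{\varphi'}).$$
The inequality holds because the denominator is at least $\theta|p^+_{\varphi'}-p^-_{\varphi'}|$ where the difference is positive, and at least $(1-\theta)|p^+_{\varphi'}-p^-_{\varphi'}|$ elsewhere. By Lemma 1,
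$$\tau E'[w(X)]\le d(\varphi')+(\ln q+O(1))/q.$$
The same bound holds for the label $*$, since $w\le0$ there. The average of $d(\varphi')$ over all labels is $d(\varphi)+H(\Lambda(X))/q$, and $H(\Lambda(X))\le\ln q+O(1)$. This proves (c). □

### 4.3 Many Dependent Comparisons

Let $X=(X_1,\dots,X_n)$ have an arbitrary law on $\mathcal X^n$ that does not depend on $\theta$. Given $X$, draw $Y_i\sim p_\theta(\cdot\mid X_i)$ independently. Let $\bar\varphi_i$ be the marginal law of $X_i$, and let $\varphi_i$ be its conditional law given the other coordinates $X_{-i}$. Define
$$\alpha=\sum_id(\bar\varphi_i),\qquad\beta=\sum_iE[d(\varphi_i)],\qquad\Psi=\sum_i\psi_{\varphi_i,\theta}(X_i,Y_i). \tag{4}$$
In terms of mutual information, $q(\beta-\alpha)=\sum_iI(X_i;X_{-i})\ge0$.

**LEMMA 3.** *For every real function $f$ on $\mathcal Y^n$,*
$$\frac{d}{d\theta}E_\theta[f(Y)]=E_\theta\Big[f(Y)\sum_i\sigma(X_i,Y_i)\Big]=E_\theta[f(Y)\Psi].$$
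*Given $X$, the summands of $\Psi$ are independent and centered. Moreover, $E_\theta[\Psi^2]\le(\beta+n\kappa_Q)/\tau$.*

PROOF. The first equality follows by differentiating the likelihood. Given $(X_{-i},Y_{-i})$, the variable $X_i$ has law $\varphi_i$, and $f$ is a function of $Y_i$ alone. Lemma 2(b) therefore lets us replace the $i$th score by $\psi_{\varphi_i,\theta}$.

Each $\varphi_i$ is a function of $X$. Given $X$, the summands are thus independent, and they are centered by Lemma 2(a). Their second moments add, and Lemma 2(c), applied given $X_{-i}$, bounds each one. □

## 5. NEW LOWER BOUNDS

Lemma 3 bounds the information about $\theta$ in terms of $\beta$. In general, a short synopsis can make $\beta$ large: one checksum determines every $X_i$ from the others. We now construct partitions for which this cannot happen on average.

### 5.1 The Hard Partitions

Choose $Q$, $\theta$, and $n\le D$. Define $L$ by $3Q^L\le M<3Q^{L+1}$, assume that $L\ge4$, and put $W=\lceil\sqrt L\rceil$. Split the $D$ values into $n$ groups whose sizes $c_i$ differ by at most one, so that $c_i\le 2D/n$.

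Independently of each other and of $R$, draw

- digits $Z_{i,j}$ uniformly from $\mathcal X$, for $1\le i\le n$ and $1\le j\le L$;
- a common offset $T$ uniformly from $\{0,\dots,L-W\}$;
- individual offsets $U_i$ uniformly from $\{1,\dots,W\}$.

Set $t_i=T+U_i$ and $X_i=Z_{i,t_i}$, and then draw $Y_i\sim p_\theta(\cdot\mid X_i)$ independently. Every value in group $i$ has multiplicity $a_i$ in $A$ and $b_i$ in $B$, where
$$a_i=1+Q^L+\sum_{j=1}^LZ_{i,j}Q^{L-j},\qquad b_i=Q^L+\sum_{j<t_i}Z_{i,j}Q^{L-j}+Y_iQ^{L-t_i}.$$

Both numbers lie in $[0,M]$ and $a_i>0$, so $D_\cup=D$. We have $a_i-b_i=(X_i-Y_i)Q^{L-t_i}+r_i$ with $1\le r_i\le Q^{L-t_i}$. Thus $a_i>b_i$ exactly when $Y_i\le X_i$. These events are independent and have probability $\theta$, so
$$E_\theta[D_-]=\theta D,\qquad\operatorname{Var}_\theta[D_-]=\tau\sum_ic_i^2\in[\tau D,\ 2\tau D^2/n]. \tag{5}$$

Fix a scheme, write $Z_{<t}=(Z_{i,j}:j<t_i)$, and let $\Gamma=(R,S,t,Z_{<t})$. The estimate $\hat D$ is a function of $(\Gamma,Y)$, and the law of $(\Gamma,X)$ does not depend on $\theta$. Given $\Gamma$, we are therefore in the setting of Section 4.3. Let $\alpha(\Gamma)$ and $\beta(\Gamma)$ be the corresponding quantities in (4).

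**LEMMA 4.** *For every scheme of size $k\log M$,*
$$E[\alpha(\Gamma)]\le k\big(1+O(L^{-1/2})\big),\qquad E[\beta(\Gamma)-\alpha(\Gamma)]=O(nL^{-1/2}),$$
*with absolute implied constants.*

PROOF. For a fixed vector $u\in\{1,\dots,L+1\}^n$ with $u_i\le L$, define
$$J_i(u)=1-H(Z_{i,u_i}\mid R,S,Z_{<u})/q\in[0,1].$$
Let $\mathbf 1$ be the all-ones vector and $e_i$ the $i$th unit vector. Since $t$ is independent of $(R,Z,S)$,
$$E[\alpha(\Gamma)]=\sum_iE[J_i(t)],\qquad E[\beta(\Gamma)]=\sum_iE[J_i(t+\mathbf 1-e_i)].$$

For $u\in\{1,\dots,L\}^n$, the digits $Z_{i,u_i}$ are independent and uniform given $(R,Z_{<u})$. Subadditivity of entropy gives
$$q\sum_iJ_i(u)\le I\big((Z_{i,u_i})_i;S\mid R,Z_{<u}\big)=H(S\mid R,Z_{<u})-H(S\mid R,Z_{<u+\mathbf 1}).$$
Take $u=T\mathbf 1+U$, fix $U$, and sum over $T$. The right side telescopes to at most $H(S\mid R)$. By (1) and $M<Q^{L+2}$,
$$E[\alpha(\Gamma)]\le k(L+2)/(L-W+1),$$
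which proves the first assertion.

The vector $t+\mathbf 1-e_i$ is obtained by replacing $(T,U)$ with $(T+1,U-e_i)$. The laws of these two pairs are within total variation distance $1/(L-W+1)+1/W$. Since $0\le J_i\le1$, the second assertion follows. □

The two offsets play different roles. The common offset forces the synopsis to spread its bits over all digit positions. The individual offsets prevent it from exploiting relations among the digits that are actually compared.

### 5.2 Analysis of Unbiased Estimators

We can now compare an arbitrary unbiased scheme with the counter sample, including the correction for sampling without replacement.

**THEOREM 2.** *For all sufficiently large $M$ there is a number $\gamma_M=O\big((\ln\ln M)^{1/2}(\ln M)^{-1/6}\big)$ with the following property. For all integers $1\le k\le D$ and all $\rho\in(0,1)$, there is a distribution on pairs $(A,B)$ with $D_\cup=D$ and $E[D_-]=\rho D$ on which the counter sample has mean-squared error at most*
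$$\rho(1-\rho)D^2\Big(\frac1k-\frac1D\Big),$$
*whereas every unbiased scheme of size $k\log M$ has mean-squared error at least*
$$\rho(1-\rho)D^2\Big(\frac{1-\gamma_M}k-\frac1D\Big).$$

PROOF. Take $Q=\lceil\exp((\ln M)^{1/3})\rceil$, so that $L=\Theta((\ln M)^{2/3})$. By Lemma 4, whenever $k\le n\le D$,
$$E[\beta(\Gamma)]+n\kappa_Q\le k+\gamma^2n.$$
Here $\gamma>0$ depends only on $M$, and $\gamma^2=O(\ln\ln M/(\ln M)^{1/3})$. For large $M$ we have $\gamma\le1$. Choose $n=\min(D,\lceil k/\gamma\rceil)$, so that the right side is at most $k(1+2\gamma)$. Use the hard partitions with $\theta=\rho$.

By (5), $E[D_-(D-D_-)]=\tau D^2-\operatorname{Var}[D_-]\le\tau D(D-1)$. The claim about the counter sample now follows from (2).

Consider an unbiased scheme, whose variance we may assume to be finite. We have $E_\theta[\hat D]=\theta D$ for every $\theta$. After averaging over $R$, this expectation is a finite sum over $(Z,t,Y)$, so we may differentiate it term by term. Applying Lemma 3 given $\Gamma$, we obtain $D=E[\hat D\Psi]$ and $E[\Psi]=0$. By the Cauchy–Schwarz inequality,
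$$\operatorname{Var}[\hat D]\ge\frac{D^2}{E[\Psi^2]}\ge\frac{\tau D^2}{k(1+2\gamma)}\ge\frac{\tau D^2(1-2\gamma)}k.$$

Unbiasedness also gives $E[(\hat D-D_-)^2]=\operatorname{Var}[\hat D]-\operatorname{Var}[D_-]$. If $n=D$, then $\operatorname{Var}[D_-]=\tau D$. Otherwise $\operatorname{Var}[D_-]\le2\gamma\tau D^2/k$ by (5). The result follows with $\gamma_M=4\gamma$. □

### 5.3 Analysis with Many Counters

Synopsis sizes are usually chosen from confidence intervals, which a variance bound does not determine. We next show that the whole normal error distribution is unavoidable, and we drop the assumption of unbiasedness. The argument is in the spirit of the local asymptotic minimax theorem [16].

We use the mean central limit theorem [5]. If $\xi_1,\dots,\xi_n$ are independent and centered, with total variance $V>0$, then the $L^1$ Wasserstein distance between $\sum_i\xi_i$ and $N(0,V)$ is at most $V^{-1}\sum_iE|\xi_i|^3$. In particular, the distance is at most $b$ if every $|\xi_i|\le b$.

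**LEMMA 5.** *Fix $Q$ and a closed interval $\mathcal I\subset(0,1)$, and let $\tau_0=\min_{\theta\in\mathcal I}\theta(1-\theta)$. In the setting of Section 4.3, put*
$$\lambda=\sqrt{(\alpha+n\kappa_Q)/\tau_0},\qquad\Delta=(1+\beta-\alpha)/n.$$
*For every event $\mathcal E$ determined by $Y$ and all $\theta,\theta'\in\mathcal I$,*
$$|P_\theta(\mathcal E)-P_{\theta'}(\mathcal E)|\le2\Phi\big(\lambda|\theta-\theta'|/2\big)-1+C\Delta^{1/8},$$
*where $C$ depends only on $Q$ and $\mathcal I$.*

PROOF. Implied constants in this proof depend on $Q$ and $\mathcal I$. Note that $1/n\le\Delta\le2$. Fix $\theta\in\mathcal I$, and set $\nu(\varphi,x)=\sum_yp_\theta(y\mid x)\psi_{\varphi,\theta}(x,y)^2$. By Lemma 2, $\nu$ is bounded and Lipschitz in $\varphi$. Define
$$V=\sum_i\nu(\varphi_i,X_i),\qquad\bar V=\sum_i\nu(\bar\varphi_i,X_i),\qquad v=E[\bar V].$$
Then $V=\operatorname{Var}[\Psi\mid X]$, and $v\le\lambda^2$ by Lemma 2(c).

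We first show that $V$ is close to $v$. Let $d_i=E\|\varphi_i-\bar\varphi_i\|_1$. Pinsker's inequality gives $d_i\le\sqrt{2I(X_i;X_{-i})}$, and hence $\sum_id_i=O(n\Delta^{1/2})$. Thus $E|V-\bar V|=O(n\Delta^{1/2})$.

The sum of all terms of $\bar V$ other than the $i$th is a function of $X_{-i}$ of magnitude $O(n)$. Conditioning on $X_{-i}$ shows that its covariance with the $i$th term is $O(nd_i)$. Therefore
$$\operatorname{Var}[\bar V]=O\Big(n+n\sum_id_i\Big)=O(n^2\Delta^{1/2}).$$
It follows that $E|V-v|=O(n\Delta^{1/4})$, and so $E|\sqrt V-\sqrt v|=O(\sqrt n\,\Delta^{1/8})$.

Apply the mean central limit theorem given $X$. On an extended probability space, there is a standard normal variable $G$ with $E|\Psi-\sqrt V\,G|=O(1)$. (If $V=0$, then $\Psi=0$ and any such $G$ will do.) Since $\lambda\ge\sqrt{n\kappa_Q}$,
$$E|\Psi-\sqrt v\,G|=O(\sqrt n\,\Delta^{1/8})=O(\lambda\Delta^{1/8}).$$

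Let $g(p)=\Phi'(\Phi^{-1}(p))$, with $g(0)=g(1)=0$. This function is concave. For an event of probability $p$, the quantity $|E[\mathbf 1_{\mathcal E}G]|$ is largest when the event is a tail of $G$, and it then equals $g(p)$. Write $f(\theta)=P_\theta(\mathcal E)$. By Lemma 3,
$$|f'(\theta)|\le\lambda\big(g(f(\theta))+\xi\,g(\tfrac12)\big),\qquad\text{where }\xi=C\Delta^{1/8},$$
for a suitable $C>0$ and all $\theta\in\mathcal I$.

If $\xi\ge1$, the lemma is trivial. Otherwise put $\tilde f=(1-\xi)f+\xi/2$. Concavity of $g$ gives $|\tilde f'|\le\lambda g(\tilde f)$, so $\Phi^{-1}(\tilde f)$ is $\lambda$-Lipschitz. Among intervals of a given length, the centered one has the largest normal measure. Hence
$$|\tilde f(\theta)-\tilde f(\theta')|\le2\Phi(\lambda|\theta-\theta'|/2)-1.$$
Replacing $\tilde f$ by $f$ increases the left side by at most $\xi$. □

**THEOREM 3.** *For all $\rho,\eta\in(0,1)$ there is a constant $c$ with the following property. If $M\ge c$, $k\ge c$, and $D\ge ck$, then there is a distribution on pairs $(A,B)$ with $D_\cup=D$ and $|D_-/D-\rho|\le\eta$ such that, for every scheme of size $k\log M$ and every $x\ge0$,*
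$$P\Big\{|\hat D-D_-|\le xD\sqrt{\rho(1-\rho)/k}\Big\}\le2\Phi(x)-1+\eta.$$

PROOF. It suffices to consider $x\le x_0$, where $2\Phi(x_0)-1=1-\eta$. Let $\omega>0$ be small in terms of $\rho$ and $\eta$, and set $\mathcal I=[\rho-\omega,\rho+\omega]$. Choose $Q$ with $\kappa_Q\le\omega^4$, and put $n=\lceil k/\omega^3\rceil$. The constant $c$ is chosen after $\omega$ and $Q$; in particular, we may assume that $n\le D$. Draw $\theta$ uniformly from $\mathcal I$, and then draw the hard partitions.

We apply Lemma 5 given $\Gamma$. We have $n\kappa_Q\le2\omega k$, and Lemma 4 gives $E[\Delta]\le1/n+O(L^{-1/2})$. For large $c$, Lemma 4 and Jensen's inequality therefore give
$$E[\lambda]\le\bar\lambda:=\sqrt{(1+3\omega)k/\tau_0},\qquad C\,E[\Delta^{1/8}]\le\omega.$$
Let $F_\theta(u)=P_\theta\{\hat D/D\le u\}$, and let $r>0$. Since $\Phi$ is concave on $[0,\infty)$, averaging over $\Gamma$ yields
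$$F_{u-r}(u)-F_{u+r}(u)\le2\Phi(\bar\lambda r)-1+\omega\qquad\text{whenever }u\pm r\in\mathcal I.$$
A change of variables gives
$$\int_{\mathcal I}\big(F_\theta(\theta+r)-F_\theta(\theta-r)\big)\,d\theta=\int_{\mathcal I+r}F_{u-r}(u)\,du-\int_{\mathcal I-r}F_{u+r}(u)\,du.$$
The part of $\mathcal I+r$ outside $\mathcal I-r$ has length at most $2r$. Dividing by $2\omega$, we obtain
$$P\{|\hat D/D-\theta|<r\}\le2\Phi(\bar\lambda r)-1+\omega+r/\omega. \tag{6}$$

By (5) and Chebyshev's inequality, the event $|D_-/D-\theta|<\omega/\sqrt k$ fails with probability at most $\omega/2$. We take as our distribution the law of $(A,B)$ conditioned on this event. It satisfies $|D_-/D-\rho|\le2\omega$.

Apply (6) with $r=(x\sqrt{\rho(1-\rho)}+\omega)/\sqrt k$. For large $c$ we have $r/\omega\le\omega$, so the probability in the theorem is at most $2\Phi(\bar\lambda r)-1+3\omega$. The product $\bar\lambda r$ does not depend on $k$, and it tends to $x$ uniformly on $[0,x_0]$ as $\omega\to0$. A sufficiently small $\omega$ thus gives the result. □

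Integrating the tail bound gives further consequences. As $M$, $k$, and $D/k$ grow, even a biased scheme has worst-case mean-squared error at least $(1-o(1))\rho(1-\rho)D^2/k$ on inputs with $D_-/D$ near $\rho$. Its worst-case expected absolute error on these inputs is at least $(1-o(1))D\sqrt{2\rho(1-\rho)/(\pi k)}$.

## 6. A MATCHING CLOSED SYNOPSIS

The counter sample assumes that the $D$ values are known in advance. In a warehouse, a synopsis must also identify its sampled values, estimate $D_\cup$, and be closed under multiset operations. We show that these requirements do not affect the leading constant. As in [1], hash functions are ideal and are not charged to the synopsis.

### 6.1 Entries and Closure

Let $h$ assign independent standard Gumbel variables to the values, so that the numbers $e^{-h(v)}$ are independent Exp(1) variables. The maximum of $h$ over $D$ values is distributed as $\ln D$ plus a standard Gumbel variable.

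An *entry of resolution $j$* for a base partition $A$ is a pair $(e,c)$. Here $e=\max_{v\in A}\lfloor2^jh(v)\rfloor$, and $c$ is the total multiplicity of the values attaining this maximum, capped at $M$. The empty partition has entry $(-\infty,0)$.

To combine two entries, keep the larger first component. If one entry has a strictly smaller first component, replace its counter by $0$. Then apply the multiset operation to the two counters and cap the result at $M$.

Let $\mathcal C$ be a compound partition whose base partitions together have $D\ge1$ DVs. Assume that every subexpression has multiplicities at most $M$. Let $v^*$ maximize $h$ over the $D$ values, and let $\chi_\infty$ indicate that $v^*\in\mathcal C$. Let $\chi_j$ indicate that the counter computed for $\mathcal C$ at resolution $j$ is positive.

**LEMMA 6.** *$P\{\chi_j\ne\chi_\infty\}\le2^{-j}$.*

PROOF. Suppose that $h(v^*)$ exceeds every other hash value by at least $2^{-j}$. Then only $v^*$ attains $e^*=\lfloor2^jh(v^*)\rfloor$. By induction, a subexpression that involves a base partition containing $v^*$ has first component $e^*$, and its counter is the multiplicity of $v^*$. Every other subexpression has a smaller first component and does not contain $v^*$. Thus $\chi_j=\chi_\infty$.

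For $D\ge2$, the two smallest values of $e^{-h}$ are distributed as $E_1/D$ and $E_1/D+E_2/(D-1)$, where $E_1$ and $E_2$ are independent Exp(1) variables. The gap between the two largest hash values is therefore at least $\ln(1+E_2/E_1)$. This variable is Exp(1), so it is less than $2^{-j}$ with probability at most $2^{-j}$. □

### 6.2 The Estimator

Set $w=\lceil\sqrt{\log M}\rceil$. The synopsis has three parts, and their hash functions are independent except where indicated.

1. It contains $k$ entries of resolution $w$.
2. For each $j>w$, it contains $k_j=\lfloor k2^{-j/2}\rfloor$ pairs of entries. The entries in a pair share a hash function and have resolutions $j$ and $j-1$.
3. It contains $kw$ integers $\lfloor\max_vh(v)+U\rfloor$, each with its own offset $U$, uniform on $[0,1)$ and drawn from the seed. These integers are combined by taking maxima.

Let $\hat\rho$ be the average of $\chi_w$ over part 1, plus the average of $\chi_j-\chi_{j-1}$ over each nonempty level of part 2. Let $\ln\hat D_\cup$ be the average of part 3 minus Euler's constant. The estimate for $\mathcal C$ is $\hat D=\hat\rho\hat D_\cup$.

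**THEOREM 4.** *These synopses are closed under $\cup_{\mathrm m}$, $\cap_{\mathrm m}$, and $\setminus_{\mathrm m}$. Let $\mathcal C$ be as in Section 6.1, with $\rho D$ DVs. Its synopsis has expected length at most*
$$k\log M+O\big(k\sqrt{\log M}+\log\log(D+2)\big).$$
*There is a binomial$(k,\rho)$ variable $K$ such that $\sqrt k\,(\hat D/D-K/k)\to0$ in probability as $k,M\to\infty$, uniformly over $\mathcal C$.*

PROOF. Closure holds by construction. To encode the synopsis, use one bit to flag the case in which all base partitions are empty. Otherwise, store the first integer $e_0$ of part 3, and store each other integer $e$ as $e-2^je_0$, where $j$ is its resolution and $j=0$ in part 3. (Offsets from a common base are also used in [9].) Use a prefix-free code that spends $O(1+\log(1+|x|))$ bits on the integer $x$.

Since $E|e_0|\le\ln D+O(1)$ and $E|e-2^je_0|=O(2^j)$, the expected costs are $O(1+\log\log(D+2))$ and $O(j+1)$. Part 1 therefore takes $k\log M+O(kw)$ bits, and the offsets in part 3 take $O(kw)$ bits. Part 2 takes
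$$\sum_{j>w}k2^{-j/2}\,O(\log M+j)=O(k)$$
bits.

Let $K$ be the sum of $\chi_\infty$ over the hash functions of part 1. The expectation of $\hat\rho$ telescopes to $E[\chi_J]$, where $J=\max(w,\lfloor2\log k\rfloor)$. By Lemma 6, $|E[\hat\rho-K/k]|\le2/k^2$. Independence and Lemma 6 also give
$$\operatorname{Var}[\hat\rho-K/k]\le\frac{2^{-w}}k+\sum_{j>w:\,k_j\ge1}\frac{3\cdot2^{-j}}{k_j}=O(2^{-w/2}/k).$$

Finally, $E\lfloor x+U\rfloor=x$ for every real $x$, and the mean of a standard Gumbel variable is Euler's constant. Hence $\ln(\hat D_\cup/D)$ has mean $0$ and variance $O(1/(kw))$. Both $\sqrt k(\hat\rho-K/k)$ and $\sqrt k(\hat D_\cup/D-1)$ thus tend to $0$ in probability, uniformly. Since $0\le K/k\le1$, the result follows. □

This construction is meant to minimize storage. It evaluates $O(kw)$ hash functions per item, whereas the AKMV synopsis evaluates one.

### 6.3 Choosing the Synopsis Size

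Fix a domain with at least $D$ values. Let $s^*(\varepsilon,\delta,M,D)$ be the infimum of the sizes of schemes, defined on partitions with at most $D$ DVs, such that
$$P\{|\hat D-D_-|\le\varepsilon D_\cup\}\ge1-\delta$$
for all pairs with $D_\cup\le D$ and multiplicities at most $M$.

**THEOREM 5.** *Fix $\delta\in(0,1)$ and let $z=\Phi^{-1}(1-\delta/2)$. As $\varepsilon\to0$, $M\to\infty$, and $\varepsilon^2D\to\infty$, at any relative rates,*
$$(1-o(1))\frac{z^2}{4\varepsilon^2}\log M\ \le\ s^*\ \le\ (1+o(1))\frac{z^2}{4\varepsilon^2}\log M+O(\log\log D).$$
*The upper bound is attained by a closed synopsis, using only the synopses of $A$ and $B$.*

PROOF. For the lower bound, fix $0<x<z$ and $0<\eta<2\Phi(z)-2\Phi(x)$. Apply Theorem 3 with $\rho=\frac12$ and $k=x^2/(4\varepsilon^2)$. Eventually every scheme of size $k\log M$ has success probability less than $1-\delta$ on some pair.

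For the upper bound, fix $x>z$ and apply Theorem 4 with $k=\lceil x^2/(4\varepsilon^2)\rceil$. (The estimate is $0$ if both partitions are empty.) Every sequence of inputs has a subsequence along which $D_-/D_\cup$ converges. Along that subsequence, $\sqrt k(\hat D-D_-)/D_\cup$ converges to a centered, possibly degenerate, normal law with variance at most $\frac14$. The worst-case success probability therefore has lower limit at least $2\Phi(x)-1>1-\delta$.

Letting $x\to z$ in both arguments completes the proof. □

For example, at 95% confidence the optimal size is asymptotically about $0.96\,\varepsilon^{-2}\log M$ bits, apart from the $\log\log D$ term.

## 7. SUMMARY AND CONCLUSIONS

We have determined how far the treatment of multiset difference in [1] can be improved when multiplicities are large. The hash values can be made nearly free, and the error due to estimating the union can be made negligible. What remains is the sampling error of $k$ exact counters. In the worst case, no synopsis of the same size has asymptotically smaller variance or shorter confidence intervals.

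The proof combines (1) a sharp bound on what partial knowledge of a counter reveals about a comparison, (2) a centered score that extends this bound to dependent counters, and (3) a choice of digit positions that makes the dependence negligible.

Our error terms are too large to rule out useful gains for counters of ordinary word length, and the best constant for a fixed $M$ remains open. It also remains open whether Theorem 5 holds when $\delta$ tends to zero together with $\varepsilon$.
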